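# RESCALING AND THE GLOBAL COMPLEXITY OF $\mathcal{VU}$-METHODS FOR $\ell_1$-REGULARIZED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly convex quadratic function plus the $\ell_1$-norm, one Newton step on the $\mathcal U$-space gives the minimizer once its signs are known. We study how many steps are needed to get there. We consider deterministic methods that access the Hessian only through gradients and exact Newton steps on coordinate subspaces. Each step may be damped by any multiple of a diagonal metric, and other computations are not counted. With a fixed metric, order $n$ steps are necessary to reach relative accuracy $n^{-4}$ in dimension $n$. This holds on nondegenerate problems whose condition number $\kappa$ is polynomial in $n$, even if arbitrary subspaces are allowed. The order is optimal, because $n$ gradients determine the problem. Changing the metric removes the obstruction: we give a method that reaches accuracy $\varepsilon$ with $O(\sqrt n\log(n\kappa/\varepsilon))$ linear solves, involving only $O(\log(n\kappa/\varepsilon))$ different matrices. For $\kappa=n^a$, with $a\ge80$ fixed, the number of metrics needed to reach accuracy $n^{-4}$ in $o(n)$ steps is of order $a$.

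**Key words.** $\mathcal{VU}$-decomposition, active set identification, semismooth Newton method, variable metric, oracle complexity

**MSC codes.** 90C25, 90C60, 90C53, 90C51, 49J52

## 1. Introduction.

This paper concerns the problem

$$
\min_{x\in\mathbb R^n} f(x):=\tfrac12\langle x,Qx\rangle-\langle c,x\rangle+\|x\|_1,\quad\text{where } Q=Q^\top,\ \ \tfrac{\beta}{\kappa}I\preceq Q\preceq\beta I. \tag{1.1}
$$

The $\mathcal{VU}$-theory [14, 18] and partial smoothness [15] explain how Newton steps can be used on such nonsmooth functions. In the proximal gradient $\mathcal{VU}$-method of Liu, Sagastizábal and Solodov [16], and in [1], a proximal step selects a subspace along which $f$ is smooth. A Newton step is then made in that subspace. Active set and semismooth Newton methods [8] follow the same pattern.

The superlinear rates of these methods are local. For (1.1), they apply once the signs of the minimizer have been found, and then a single Newton step finishes the computation. The cost therefore lies in the identification phase. Can Newton steps on subspaces shorten that phase, if the subspaces and the damping are chosen well enough?

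The known answers concern particular rules. The Lasso path can have exponentially many segments [17], and Wolfe's method can take exponentially many steps [5]. Iteration counts that grow with the dimension are exhibited for semismooth Newton schemes in [6, 23]. In [7], first-order updates followed by subspace minimizations solve nonnegative least squares in a number of steps polynomial in the dimension and in a circuit imbalance measure. None of these results excludes a better rule. The oracle lower bounds in [20, 21, 13] cover all rules, but they allow only gradients or matrix-vector products.

Our first result, Theorem 3.4, covers every deterministic rule for choosing subspaces, right-hand sides and damping parameters. If the damping metric is a fixed diagonal matrix, order $n$ steps are needed on some nondegenerate problem with $\kappa$ polynomial in $n$. In this worst case, exact Newton steps save at most a constant factor over reading $Q$ column by column. If the method uses $m$ successive diagonal metrics and coordinate subspaces, order $n/m$ steps are needed when $\kappa\ge n^{80m}$.

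Interior point methods use $O(\sqrt n)$ linear systems to halve the duality gap [12]. They are thus provably faster, in the worst case, than the whole fixed-metric family. But they change the metric at every step, and partial updating [10] still requires order $n$ rank-one changes per halving. Our second result, Theorem 4.3, shows that *one* metric per halving suffices, still with $O(\sqrt n)$ solves. Together, the two theorems determine, up to a constant factor, how many metrics are needed to use $o(n)$ steps on polynomially conditioned problems. To our knowledge, both theorems are new. They count accesses to $Q$, not arithmetic operations.

The lower bound builds on the resisting oracles and chain quadratics of [20, 21]. An exact Newton step normally traverses such a chain at once. We stop it with directions that are cheap in the metric of the method but expensive for the $\ell_1$-norm. The upper bound uses hybrid proximal extragradient steps [24], with stepsizes controlled by the displacement, as in [19]. Learning part of the matrix during a proximal scheme is an idea used for matrix games in [9]; see [22] for another improved rate in $\ell_1$-geometry. Alternating simple iterations with rescalings is the principle of [4], and rescaling a first-order method at a central point is proposed in [25].

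Section 2 defines the class of methods. Section 3 proves the lower bound. Section 4 gives the algorithm and compares the two bounds. Section 5 discusses their scope.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. For an index set $J$, the vector $\mathbf 1_J$ is its indicator, and the *coordinate subspace* $\mathbb R^J$ consists of the vectors supported on $J$. The vector of ones is $\mathbf 1$, and $e^i$ is the $i$th unit vector. The minimizer in (1.1) is $\bar x$.

## 2. Elements of the model.

### 2.1. The $\mathcal{VU}$-objects.

For (1.1), the $\mathcal U$-space at $x$ is $\mathbb R^J$, where $J$ is the support of $x$. The associated $\mathcal U$-Hessian is the positive definite matrix $Q_{JJ}$. The nondegeneracy condition $0\in\operatorname{ri}\partial f(\bar x)$, assumed in [16], reads

$$
|(c-Q\bar x)_i|<1\quad\text{whenever }\bar x_i=0. \tag{2.1}
$$

We call $x$ an *$\varepsilon$-solution* if

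$$
\|x-\bar x\|\le\varepsilon\max\{\|\bar x\|,1/\beta\}.
$$

Multiplying $Q$ and $\beta$ by a positive number divides $\bar x$ by that number. Hence the complexity depends on the spectral bounds only through $\kappa$.

### 2.2. Steps and metrics.

A *metric* is a diagonal matrix $D\succeq0$.

**Definition 2.1** ($\mathcal U$-step). *A $\mathcal U$-step in the metric $D$ is specified by a subspace $\mathcal U$, vectors $p,v\in\mathbb R^n$, and a number $\gamma\ge0$. It returns*

$$
x=\operatorname*{arg\,min}_{y\in p+\mathcal U}\Big\{\tfrac12\langle y,(Q+\gamma D)y\rangle-\langle v,y\rangle\Big\}\qquad\text{and}\qquad Qx.
$$

*Unless stated otherwise, $\mathcal U$ is a coordinate subspace.*

**Definition 2.2** (method with $m$ metrics). *A method knows $n,c,\beta,\kappa$, and accesses $Q$ only through $\mathcal U$-steps in its current metric. It chooses an initial metric and may replace it at most $m-1$ times. All its choices, and its output, are arbitrary deterministic functions of the information received.*

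**Example 2.3.** Taking $\mathcal U=\{0\}$ gives $Qp$. This provides $f(p)$ and the proximal gradient step from $p$, which is the $\mathcal V$-step in [16]. The following are therefore methods with one metric:

- the accelerated proximal gradient method [2];
- Algorithm 5.1 in [16], with the exact $\mathcal U$-Hessian or that matrix plus a multiple of the identity;
- primal-dual active set methods [8], and their variants with scalar damping;
- ADMM [3], with any sequence of scalar penalty parameters.

Two further observations will be used. First, $n$ steps reveal $Q$, and hence $\bar x$. Second, one step returns $\bar x$ if its signs are known: take the $\mathcal U$-space at $\bar x$, $p=0$, $\gamma=0$ and $v=c-\operatorname{sign}(\bar x)$.

## 3. The lower bound.

Fix integers $m,k\ge1$, let $T:=k+1$, and suppose that $n\ge80mT$. Consider a method with $m$ metrics that makes $k$ steps. If $m=1$, we allow arbitrary subspaces. The steps made in the $j$th metric that is actually used form *stage $j$*. We regard the output $\hat x$ as step $T$, belonging to the last stage, with $p=\hat x$ and $\mathcal U=\{0\}$.

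### 3.1. Blocks and scales.

Set

$$
\alpha:=n^{-3},\qquad\delta:=\alpha^4/2,\qquad\nu:=\delta^{m+2},\qquad d:=\Big\lfloor\frac{n-1}{3m}\Big\rfloor\ge26T.
$$

Choose disjoint sets $G_j,G_j',B_j\subset\{1,\dots,n-1\}$ of size $d$, for $j=1,\dots,m$. Let $P_j:=G_j\cup G_j'$ and $P_0:=\{n\}$. Stage $j$ will use the *block* $I_j:=P_j\cup B_j$. Let $\Lambda$ be diagonal, with entries $\nu/\delta$ on the sets $G_j'$ and $\nu$ elsewhere. Define

$$
x^\circ:=\sum_{j=0}^m\mathbf 1_{P_j},\qquad Q_0:=\Lambda+\sum_{j=0}^m\mathbf 1_{P_j}\mathbf 1_{P_j}^\top,\qquad c^\circ:=Q_0x^\circ+x^\circ .
$$

With the data $(Q_0,c^\circ)$, the minimizer is $x^\circ$. Its coordinates in $P_j$ are at distance one from the kink of the absolute value, while those in $B_j$ are at the kink.

When stage $j$ begins, with metric $D$, we select a scale $\tau_j$ for $B_j$ that does not match $D$. Let $g_j$ and $b_j$ be medians of the diagonal entries of $D$ on $G_j$ and on $B_j$. Starting from $\tau_0:=\delta$, choose $\tau_j\in\{\tau_{j-1},\delta\tau_{j-1}\}$ such that

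$$
\tau_j^2b_j\ge g_j/\delta\qquad\text{or}\qquad\tau_j^2b_j\le\delta g_j. \tag{3.1}
$$

This is possible: if the first inequality fails for $\tau_{j-1}$, the second holds for $\delta\tau_{j-1}$. The scales are nonincreasing, and $\nu/\delta\le\tau_j\le\delta$. Let $S$ be diagonal, with entries $1/\tau_j$ on $B_j$ for each stage $j$ that occurs, and $1$ elsewhere.

For a step with data $(\mathcal U,\gamma,D)$, and a basis matrix $U$ of $\mathcal U$, put

$$
C_0:=U\big(U^\top(\Lambda+\gamma D)U\big)^{-1}U^\top,
$$

with $C_0=0$ if $\mathcal U=\{0\}$.

**Lemma 3.1** (unequal responses). *For every step of stage $j$, there are subspaces $\mathcal W,\mathcal W'\subset\mathbb R^{I_j}$, each of dimension at least $4T+4$, such that*

$$
\langle Sw,C_0Sw\rangle\le\alpha^4\langle Sw',C_0Sw'\rangle \tag{3.2}
$$

*for all unit vectors $w\in\mathcal W$ and $w'\in\mathcal W'$.*

*Proof.* Let $r:=\dim(\mathcal U^\perp\cap\mathbb R^{I_j})$. If $r\ge4T+4$, take $\mathcal W=S^{-1}(\mathcal U^\perp\cap\mathbb R^{I_j})$ and $\mathcal W'=\mathbb R^{I_j}$. The left side of (3.2) is then zero.

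Otherwise, $\mathcal U\cap\mathbb R^{I_j}$ has codimension at most $4T+6$ in $\mathbb R^{I_j}$. Indeed, for a coordinate subspace this codimension equals $r$. If $m=1$, at most three coordinates lie outside $I_1$, so $\dim\mathcal U^\perp\le r+3$.

Put $\omega_i:=(\Lambda_{ii}+\gamma D_{ii})/S_{ii}^2$. We claim that there are sets $I^-,I^+\subset I_j$, each of size at least $d/2$, with

$$
\max_{i\in I^-}\omega_i\le2\delta\min_{i\in I^+}\omega_i. \tag{3.3}
$$

By (3.1), the following cases are exhaustive.

1. If $\gamma g_j\le\nu$, take $I^-=\{i\in G_j:D_{ii}\le g_j\}$ and $I^+=G_j'$. Then $\omega_i\le2\nu$ on $I^-$, and $\omega_i\ge\nu/\delta$ on $I^+$.
2. If $\gamma g_j>\nu$ and $\tau_j^2b_j\ge g_j/\delta$, take the same $I^-$, and $I^+=\{i\in B_j:D_{ii}\ge b_j\}$. The two bounds are $2\gamma g_j$ and $\gamma g_j/\delta$.
3. If $\gamma g_j>\nu$ and $\tau_j^2b_j\le\delta g_j$, take $I^-=\{i\in B_j:D_{ii}\le b_j\}$ and $I^+=\{i\in G_j:D_{ii}\ge g_j\}$. The two bounds are $\tau_j^2\nu+\delta\gamma g_j\le2\delta\gamma g_j$ and $\gamma g_j$.

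Now take

$$
\mathcal W=\mathbb R^{I^+},\qquad\mathcal W'=\{w'\in\mathbb R^{I^-}:(\Lambda+\gamma D)^{-1}Sw'\in\mathcal U\}.
$$

Both dimensions are at least $13T-(4T+6)\ge4T+4$. Since $C_0\preceq(\Lambda+\gamma D)^{-1}$, the left side of (3.2) is at most $1/\min_{I^+}\omega_i$. For $w'\in\mathcal W'$ we have $C_0Sw'=(\Lambda+\gamma D)^{-1}Sw'$. Hence $\langle Sw',C_0Sw'\rangle\ge1/\max_{I^-}\omega_i$ when $\|w'\|=1$. As $2\delta=\alpha^4$, (3.3) gives (3.2). ∎

### 3.2. Construction of the Hessian.

To ensure nondegeneracy, let $\mathcal P(Q,c)$ be the product of all entries of all the vectors

$$
\operatorname{adj}(Q_{JJ})(c_J-\varsigma),\qquad\emptyset\ne J\subset\{1,\dots,n\},\quad\varsigma\in\{-1,1\}^J,
$$

where $\operatorname{adj}$ denotes the adjugate. This is a polynomial in $(Q,c)$.

Suppose (2.1) fails at an index $i$. Let $J$ consist of $i$ and the support of $\bar x$, and let $\varsigma=(c-Q\bar x)_J$. Then $Q_{JJ}\bar x_J=c_J-\varsigma$ and $\bar x_i=0$, so a factor of $\mathcal P$ vanishes. Thus $\mathcal P(Q,c)\ne0$ implies (2.1).

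Each factor of $\mathcal P(Q_0,\cdot)$ is a nonconstant affine function. Before the method starts, we can therefore fix $c$ with

$$
\|c-c^\circ\|\le\alpha\nu/10,\qquad\mathcal P(Q_0,c)\ne0. \tag{3.4}
$$

We add one rank-one term to the Hessian at each step, starting with $o_0:=e^n$. Suppose that step $t$, in stage $j$, has been requested. Let $x_1,\dots,x_{t-1}$ be the previous answers, and let $x^\flat$ be the answer that step $t$ would have for the Hessian $Q_{t-1}$.

Take $\mathcal W,\mathcal W'$ from Lemma 3.1. For $t=T$ we have $C_0=0$, and we take instead $\mathcal W=\mathcal W'=\mathbb R^{G_j}$. Choose unit vectors $w_t\in\mathcal W$ and $w_t'\in\mathcal W'$ such that

$$
a_t:=\alpha^{-1}Sw_t,\qquad a_t':=\alpha Sw_t'
$$

satisfy the following conditions:

- (a) $a_t$ and $a_t'$ are orthogonal to $x^\circ,x^\flat,x_1,\dots,x_{t-1}$;
- (b) $C_0a_t$ and $C_0a_t'$ are orthogonal to $o_{t-1}$, to the earlier vectors $\rho_1,\dots,\rho_{t-1}$ in (3.5), and to every $\mathbf 1_{P_i}$;
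- (c) $w_1,w_1',\dots,w_t,w_t'$ are orthonormal, and $\langle a_t,C_0a_t'\rangle=0$.

At most two of the conditions involving $\mathbf 1_{P_i}$ are nontrivial, because either $m=1$ or $C_0$ is diagonal. There are thus at most $4t+1$ homogeneous linear conditions on $w_t$, and then at most $4t+3$ on $w_t'$. So the choice is possible.

By (3.2), there is $\theta_t\in[0,1]$ with $\langle a_t,C_0a_t\rangle=\theta_t\langle a_t',C_0a_t'\rangle$. Define

$$
\rho_t:=a_t+a_t'-o_{t-1},\qquad o_t:=a_t-\theta_ta_t',\qquad Q_t:=Q_{t-1}+\sigma_t\rho_t\rho_t^\top. \tag{3.5}
$$

Here $\sigma_t\in[\tau_j/2,\tau_j]$ is chosen so that $\mathcal P(Q_t,c)\ne0$. Such a value exists, since this polynomial in $\sigma_t$ is nonzero at $0$.

We answer step $t$ with the pair $(x_t,Q_tx_t)$ prescribed by the Hessian $Q_t$. The final Hessian is $Q:=Q_T$.

**Lemma 3.2** (consistency). *Every answer is also correct for the Hessian $Q$. Moreover, $\nu I\preceq Q\preceq\nu^{-1}I$.*

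*Proof.* Fix $t$, and define $C$ like $C_0$, with $Q_{t-1}$ in place of $\Lambda$. By (b), the matrix $Q_{t-1}-\Lambda$ annihilates $C_0a_t$ and $C_0a_t'$. Hence $Ca_t=C_0a_t$ and $Ca_t'=C_0a_t'$. Subtracting the optimality conditions for $x_t$ and $x^\flat$ gives

$$
x_t=x^\flat-\lambda C\rho_t,\qquad\lambda:=\sigma_t\langle\rho_t,x_t\rangle.
$$

By (a)–(c) and the symmetry of $C$,

$$
\langle a_t,x_t\rangle=-\lambda\langle a_t,C_0a_t\rangle,\qquad\langle a_t',x_t\rangle=-\lambda\langle a_t',C_0a_t'\rangle.
$$

Therefore $\langle o_t,x_t\rangle=0$. For $s>t$, the vectors $a_s,a_s',o_s$ are orthogonal to $x_t$ by (a). It follows that $\langle\rho_s,x_t\rangle=0$ for all $s>t$, so $Qx_t=Q_tx_t$. Thus $x_t$ satisfies the optimality condition for $Q$ as well.

Clearly $Q\succeq\nu I$. In stage $j$ we have $\|\rho_t\|\le4/(\alpha\tau_j)$. Consequently,

$$
\|Q\|\le1+n+16T\alpha^{-2}\delta^{-m-1}\le\delta^{-m-2}. \qquad ∎
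$$

### 3.3. Location of the minimizer.

A Newton step can reduce the residual $\langle\rho_t,x\rangle$ through the term $a_t'$, and it then passes nothing to the next link of the chain. At the minimizer, the $\ell_1$-norm keeps that term negligible.

**Lemma 3.3.** *Let $x^*$ solve (1.1) with the data $(Q,c^\circ)$. Then $\langle a_T,x^*\rangle\ge0.9$ and $\|x^*\|\le0.69\,n$.*

*Proof.* Up to a constant, the objective is

$$
\Phi(x)=\tfrac12\sum_i\Lambda_{ii}(x_i-x_i^\circ)^2+\tfrac12\sum_{j=0}^m\langle\mathbf 1_{P_j},x-x^\circ\rangle^2+\sum_i(|x_i|-x_i^\circ x_i)+\tfrac12\sum_{t=1}^T\sigma_t\langle\rho_t,x\rangle^2.
$$

Every summand is nonnegative. Let $t_j$ be the first step of stage $j$, and let $\zeta:=\langle o_{t_j-1},x^*\rangle$. This number does not involve the blocks $I_j,\dots,I_m$. Suppose that $|\zeta|\le2$. On those blocks, replace $x^*$ by $x^\circ+\zeta z_j$, where

$$
z_j:=\alpha\sum_{t\ge t_j}S^{-1}w_t.
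$$

We evaluate the summands of $\Phi$ that involve these blocks at the new point $x$.

- For $t\ge t_j$, (a) and (c) give $\langle a_t,x\rangle=\zeta$ and $\langle a_t',x\rangle=0$. Hence $\langle\rho_t,x\rangle=0$.
- Each $w_t$ is supported on one block and is orthogonal to $x^\circ$. Hence the terms in the second sum vanish.
- Since $\|\zeta z_j\|\le2\alpha\sqrt T\le1$, the coordinates in $P_j,\dots,P_m$ are nonnegative. The third sum thus receives contributions only from $B_j,\dots,B_m$. Their total is at most $2\alpha\tau_j\sqrt{nT}\le\alpha\tau_jn/4$.
- The first sum contributes at most $2(\nu/\delta)\alpha^2T\le\alpha\tau_jn/4$.

The other summands are unchanged. By optimality of $x^*$, the summands involving $I_j,\dots,I_m$ therefore add up to at most $\tau_j/(2n^2)$ at $x^*$.

It follows that $|\langle\rho_t,x^*\rangle|\le2/n$ for every $t$ in stage $j$. It also follows that

$$
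\sum_{i\in B_j}\frac{|x_i^*|}{\tau_j}\le\frac1{2n^2},\qquad
\sum_{i\in P_j}|x_i^*|=\langle\mathbf 1_{P_j},x^*\rangle+\sum_{i\in P_j}(|x_i^*|-x_i^*)\le2d+\frac1n+\frac1{2n^2}.
$$

So the restriction of $Sx^*$ to $I_j$ has $\ell_1$-norm at most $2d+1\le n$. This gives $|\langle a_t',x^*\rangle|\le n^{-2}$ throughout stage $j$. Since $o_t-o_{t-1}=\rho_t-(1+\theta_t)a_t'$, we obtain

$$
|\langle o_t-o_{t-1},x^*\rangle|\le3/n\qquad\text{for }t\text{ in stage }j. \tag{3.6}
$$

The same evaluation shows that $\Phi(x^\circ+z_1)\le1/(2n^2)$, and so $|\langle o_0,x^*\rangle-1|\le1/n$. Induction on the stages, using (3.6), now gives

$$
|\langle o_t,x^*\rangle-1|\le(1+3t)/n\le1/20\qquad(0\le t\le T).
$$

In particular, the assumption $|\zeta|\le2$ holds at each stage. Thus $\langle a_T,x^*\rangle\ge0.95-n^{-2}\ge0.9$.

Finally, $x^*$ agrees with $x^\circ$ on unused blocks, and vanishes outside $P_0\cup I_1\cup\dots\cup I_m$. Since $n\ge160m$, we get $\|x^*\|\le m(2d+1)+2\le0.69\,n$. ∎

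**Theorem 3.4** (lower bound). *Let $m,k\ge1$, $n\ge80m(k+1)$ and $\kappa\ge n^{80m}$. For every deterministic method with $m$ metrics and at most $k$ steps, there is a problem (1.1) with $0\in\operatorname{ri}\partial f(\bar x)$ whose output is not an $n^{-4}$-solution. If $m=1$, this remains true when arbitrary subspaces are allowed.*

*Proof.* We may assume that the method makes exactly $k$ steps and, by scaling, that $\beta=\sqrt\kappa$. We have $\nu=(2n^{12})^{-m-2}\ge n^{-39m}$. By Lemma 3.2, the matrix $Q$ satisfies the bounds in (1.1), and the method outputs $\hat x$ on the problem $(Q,c)$. Condition (2.1) holds because $\mathcal P(Q,c)\ne0$.

At step $T$ we have $x^\flat=\hat x$, so $\langle a_T,\hat x\rangle=0$. Also $\|a_T\|=1/\alpha$, because $w_T$ is supported on a set $G_j$. Lemma 3.3 gives $\|\hat x-x^*\|\ge0.9\alpha$. Strong convexity and (3.4) give $\|\bar x-x^*\|\le\alpha/10$. Hence

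$$
\|\hat x-\bar x\|\ge0.8\,n^{-3},\qquad\max\{\|\bar x\|,1/\beta\}\le0.7\,n. \qquad ∎
$$

**Corollary 3.5** (cost of identification). *Under the assumptions on $m,k,n,\kappa$ in Theorem 3.4, no deterministic method with $m$ metrics finds the signs of $\bar x$ in $k-1$ steps on all nondegenerate problems (1.1).*

*Proof.* One more step, with $\gamma=0$, would return $\bar x$ without changing the metric. ∎

## 4. The rescaled algorithm and its complexity.

We now show that few metrics suffice to reach the iteration bound of interior point methods. In a well-chosen metric, the next target lies in an $\ell_1$-ball of radius $O(n)$. Only $O(\sqrt n)$ of its coordinates can then exceed $\sqrt n$. The inner procedure treats large coordinates exactly and makes extragradient steps in the others.

### 4.1. The inner procedure.

Let $\mathcal Z$ be a known compact convex set that contains $0$ and lies in $\{u:\|u\|_1\le\varrho\}$. Let $\mathcal G(u)=Au+g$, where $g$ is known, $\|A\|\le1$ and $A+A^\top\succeq0$. The matrix $A$ is accessed through products by $A$ and $A^\top$. A point $u\in\mathcal Z$ *solves the variational inequality* for $\mathcal G$ if $\langle\mathcal G(u),u'-u\rangle\ge0$ for all $u'\in\mathcal Z$.

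> **Procedure 1.** Input: an integer $k\ge1$. Set $h:=48\varrho/k$ and $y_1:=0$.
>
> For $t=1,\dots,k$:
>
> 1. Let $H_t:=\{i:|(y_t)_i|>h/2\}$. Obtain the rows and columns of $A$ indexed by new elements of $H_t$. Let $\Pi_t$ be the projection that sets the coordinates in $H_t$ to zero.
> 2. For $0<\eta\le\frac12$, let $u(\eta)$ solve the variational inequality for
> $$\mathcal G_\eta(u):=\mathcal G(u)-\Pi_tA\Pi_t(u-y_t)+\eta^{-1}\Pi_t(u-y_t),$$
> and put $\Delta(\eta):=\Pi_t(u(\eta)-y_t)$.
> 3. If $\|\Delta(\frac12)\|\le h/3$, take $\eta_t=\frac12$. Otherwise take $\eta_t$ with $\|\Delta(\eta_t)\|=h/3$.
> 4. Set $u_t:=u(\eta_t)$, $\Delta_t:=\Delta(\eta_t)$ and $y_{t+1}:=y_t+\Delta_t-\eta_t\Pi_tA\Delta_t$.
>
> Output: $\bar u:=\sum_t\eta_tu_t/\sum_t\eta_t$.

The matrix $A-\Pi_tA\Pi_t$ consists of known rows and columns. After the single product $A\Pi_ty_t$, the mapping $\mathcal G_\eta$ is therefore known for every $\eta$. Items 2 and 3 require no further access to $A$.

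**Lemma 4.1.** *Procedure 1 is well defined, uses at most $3k$ products by $A$ or $A^\top$, and satisfies*

$$
\frac{\sum_t\eta_t\langle\mathcal G(u_t),u_t-u\rangle}{\sum_t\eta_t}\le\frac{192\varrho^2}{k^2}\qquad\text{for all }u\in\mathcal Z. \tag{4.1}
$$

*Proof.* The points $u(\eta)$ exist because $\mathcal Z$ is compact and convex. Moreover,

$$
\langle\mathcal G_\eta(u)-\mathcal G_\eta(u'),u-u'\rangle\ge(\eta^{-1}-1)\|\Pi_t(u-u')\|^2.
$$

So $\Delta(\eta)$ is unique and, by compactness, continuous in $\eta$. Multiplying the variational inequality by $\eta$ and letting $\eta\downarrow0$ shows that $\|\Delta(\eta)\|$ tends to the distance from $\Pi_ty_t$ to $\Pi_t\mathcal Z$.

For $t=1$ this distance is zero. Coordinates of $y_t$ in $H_t$ never change again, so the sets $H_t$ increase. Therefore

$$
\|\Pi_{t+1}(u_t-y_{t+1})\|\le\eta_t\|\Pi_tA\Delta_t\|\le h/6.
$$

By induction, the limiting distance is always below $h/3$, so item 3 can be carried out. Also, $e_t:=y_{t+1}-y_t$ has norm at most $h/2$ and vanishes on $H_t$. Hence $\|y_t\|_\infty\le h$ for all $t$.

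Since $\eta_t\mathcal G_{\eta_t}(u_t)=\eta_t\mathcal G(u_t)+e_t$, every $u\in\mathcal Z$ satisfies

$$
\eta_t\langle\mathcal G(u_t),u_t-u\rangle\le\langle e_t,u\rangle-\langle e_t,u_t\rangle.
$$

Using $e_t=\Pi_te_t$ and $\|\Delta_t-e_t\|\le\frac12\|\Delta_t\|$, we have

$$
2\langle e_t,u_t\rangle=\|y_{t+1}\|^2-\|y_t\|^2+\|\Delta_t\|^2-\|\Delta_t-e_t\|^2\ge\|y_{t+1}\|^2-\|y_t\|^2+\tfrac34\|\Delta_t\|^2.
$$

Summation gives

$$
\sum_t\eta_t\langle\mathcal G(u_t),u_t-u\rangle+\tfrac12\|y_{k+1}\|^2+\tfrac38\sum_t\|\Delta_t\|^2\le\langle y_{k+1},u\rangle\le h\varrho. \tag{4.2}
$$

First let $u$ solve the variational inequality for $\mathcal G$. By monotonicity, the first sum in (4.2) is nonnegative. The second term then gives $|H_k|\le8\varrho/h=k/6$. So there are at most $2k+k/3$ products. The third term shows that $\|\Delta_t\|=h/3$ for at most $24\varrho/h=k/2$ indices. Thus $\sum_t\eta_t\ge k/4$. Applying (4.2) to an arbitrary $u$ now proves (4.1). ∎

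### 4.2. Reducing the gap in one metric.

Let $M\in\mathbb R^{N\times N}$ satisfy $M+M^\top\succeq0$, and let $r\in\mathbb R^N$. A pair $(p,s)$ is *$\tau$-centered*, for $\tau>0$, if

$$
s=Mp+r,\qquad p,s>0,\qquad p_is_i\ge\tau\ \text{ for all }i,\qquad\langle p,s\rangle\le2N\tau.
$$

We use the existence of the central path [11]: if some positive pair satisfies $s=Mp+r$, then for each $\tau'>0$ there is such a pair with $p_is_i=\tau'$ for all $i$.

**Proposition 4.2.** *Let $(p,s)$ be $\tau$-centered and let $0<\theta\le1$. Put*

$$
\Sigma:=\operatorname{diag}\big(\sqrt{p_i/s_i}\big),\qquad W:=(I+\Sigma M\Sigma)^{-1}.
$$

*Then a $(0.8\,\theta\tau)$-centered pair can be computed with $O(\sqrt{N/\theta})$ products by $W$ or $W^\top$, and no other access to $M$.*

*Proof.* Multiply primal vectors by $\Sigma^{-1}/\sqrt\tau$ and dual vectors by $\Sigma/\sqrt\tau$. The given pair becomes $(v,v)$, with $v\ge\mathbf 1$ and $\|v\|^2\le2N$. The linear equation becomes $s-v=\Sigma M\Sigma(p-v)$.

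For $z=(a,b)\in\mathbb R^{2N}$, define $Fz:=a-W(a+b)$ and

$$
p(z):=v+a-Fz=v+W(a+b),\qquad s(z):=v+b+Fz=v+(I-W)(a+b).
$$

This pair satisfies the linear equation. Its gap is

$$
\Gamma(z):=\langle p(z),s(z)\rangle=\|v\|^2+\langle v,a+b\rangle+\langle W(a+b),(I-W)(a+b)\rangle.
$$

By monotonicity, $0\le\langle W\xi,(I-W)\xi\rangle\le\|\xi\|^2/4$ for every $\xi$. Hence $\Gamma$ is convex, with Hessian of norm at most one. Also $\|W\|\le1$ and $\|I-W\|\le1$, so $\|F\|\le\sqrt2$.

Consider the closed convex set

$$
Z:=\{(a,b):\ v+a\ge0,\ \ v+b\ge0,\ \ (v+a)_i(v+b)_i\ge\theta\ \text{ for all }i,\ \ \langle v,a+b\rangle\le0\}.
$$

It contains $0$. On $Z$ we have

$$
\|v+a\|_1+\|v+b\|_1\le\langle v,2v+a+b\rangle\le4N,\qquad\|z\|_1\le7N,\qquad\Gamma(z)\ge-2N. \tag{4.3}
$$

Let $(v+a^*,v+b^*)$ be the central pair whose products all equal $\theta$, and let $z^*=(a^*,b^*)$. Then $Fz^*=0$ and $\Gamma(z^*)=\theta N$. Moreover $z^*\in Z$, because

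$$
\langle v,a^*+b^*\rangle=\theta N-\|v\|^2-\langle a^*,b^*\rangle\le0.
$$

Apply Procedure 1 with

$$
\mathcal Z=Z\times\{\pi:\|\pi\|_1\le6N\},\qquad\mathcal G(z,\pi)=\tfrac13\big(\nabla\Gamma(z)+F^\top\pi,\,-Fz\big),
$$

$\varrho=13N$ and $k=\lceil1000\sqrt{N/\theta}\,\rceil$. Each product in the procedure takes a bounded number of products by $W$ or $W^\top$.

Let $\bar z=(\bar a,\bar b)$ be the $z$-component of the output. Put $\phi:=\|F\bar z\|_\infty$ and $\epsilon:=\theta/10$. The function $\Gamma(z)+\langle\pi,Fz\rangle$ is convex-concave. Applying (4.1) at $(z^*,\pi)$ and maximizing over $\pi$ therefore gives

$$
\Gamma(\bar z)+6N\phi\le\theta N+576\varrho^2/k^2\le(\theta+\epsilon)N. \tag{4.4}
$$

By the last bound in (4.3), $\phi\le1$. Expanding $\langle p(\bar z),s(\bar z)\rangle$ and using the first bound, we get

$$
\Gamma(\bar z)\ge\theta N-4N\phi-N\phi^2\ge\theta N-5N\phi.
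$$

Together with (4.4), this yields $\phi\le\epsilon$.

We return the pair associated with $(1-\epsilon)\bar z$. Since $v\ge\mathbf 1$,

$$
p((1-\epsilon)\bar z)=(1-\epsilon)(v+\bar a-F\bar z)+\epsilon v\ge(1-\epsilon)(v+\bar a),
$$

and similarly for $s$. The pair is therefore positive, with products at least $0.81\,\theta$. By convexity and (4.4), its gap is at most $(\theta+\epsilon)N+2\epsilon N=1.3\,\theta N$. It is thus $(0.8\,\theta)$-centered. Undoing the scaling completes the proof. ∎

The proposition does not require $M$ to be symmetric. It therefore also applies to linear programming: from a centered pair, the centering parameter can be halved with one factorization and $O(\sqrt N)$ solves.

### 4.3. The algorithm statement.

For (1.1), take

$$
N=2n,\qquad E=[\,I\ \ {-I}\,],\qquad M=E^\top QE,\qquad r=\mathbf 1-E^\top c.
$$

> **Algorithm 4.1** (rescaled proximal method).
>
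> Data: a reduction factor $\omega\ge2$ and an integer $m\ge1$. If $c=0$, return $0$.
>
> 1. Compute $x^0=Q^{-1}c$. Set $\tau=\|x^0\|_\infty$, $s=\mathbf 1$ and $p=(\max\{x^0,0\},\max\{-x^0,0\})+\tau\mathbf 1$.
> 2. Repeat $m$ times: update $(p,s)$ by Proposition 4.2 with $\theta=1/\omega$, and replace $\tau$ by $0.8\,\tau/\omega$.
> 3. Return $Ep$.

**Theorem 4.3** (upper bound). *Let $0<\varepsilon\le1$, $\omega\ge2$ and*

$$
m=\left\lceil\frac{2\log(4n\kappa/\varepsilon)}{\log\omega}\right\rceil.
$$

*Algorithm 4.1 is a deterministic method with $m$ metrics. For every problem (1.1), it returns an $\varepsilon$-solution after $O(m\sqrt{n\omega})$ steps. These steps involve at most $m+1$ different coefficient matrices.*

*Proof.* Item 1 takes one step, with $\gamma=0$, and gives a $\tau$-centered pair. In each repetition of item 2, the matrix $D:=(E\Sigma^2E^\top)^{-1}$ is diagonal and positive definite. The Woodbury identity gives

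$$
W=W^\top=I-\Sigma E^\top Q(Q+D)^{-1}DE\Sigma.
$$

A product by $W$ is thus one step in the metric $D$, with $\mathcal U=\mathbb R^n$ and $\gamma=1$. The counts follow from Proposition 4.2.

The function $\psi(p):=\frac12\langle p,Mp\rangle+\langle r,p\rangle$ majorizes $f(Ep)$ for $p\ge0$. Its minimum over $p\ge0$ is $f(\bar x)$. At a centered pair we have $\nabla\psi(p)=s\ge0$, so convexity gives $f(Ep)-f(\bar x)\le\langle p,s\rangle$.

Put $R:=\max\{\|\bar x\|,1/\beta\}$. Since $\|c-Q\bar x\|_\infty\le1$, the initial value of $\tau$ is at most $\|\bar x\|+\sqrt n\,\kappa/\beta\le2\sqrt n\,\kappa R$. By strong convexity, the output satisfies

$$
\|Ep-\bar x\|^2\le\frac{2\kappa}{\beta}\cdot4n\cdot2\sqrt n\,\kappa R\,\omega^{-m}\le16n^{3/2}\kappa^2R^2\omega^{-m}\le\varepsilon^2R^2. \qquad ∎
$$

**Corollary 4.4** (number of metrics). *Fix $a\ge80$. Let $k_m(n)$ be the least worst-case number of steps in which a deterministic method with $m$ metrics finds an $n^{-4}$-solution of (1.1), with $\kappa=n^a$. For all large $n$, the following holds.*

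1. *If $m\le a/80$, then $\lfloor n/(80m)\rfloor\le k_m(n)\le n$.*
2. *If $m\ge4a+25$, then $k_m(n)=O(a\,n^{3/4})$.*
3. *If $m\ge(2a+13)\log_2n$, then $k_m(n)=O(a\sqrt n\log n)$.*

*The same statements hold if only nondegenerate problems are considered.*

*Proof.* For item 1, apply Theorem 3.4 with $k=\lfloor n/(80m)\rfloor-1$, and recall that $n$ steps reveal $Q$. For items 2 and 3, apply Theorem 4.3 with $\omega=\sqrt n$ and $\omega=2$, respectively, using $4n\kappa/\varepsilon\le n^{a+6}$. ∎

## 5. Concluding remarks.

Nondegeneracy and a positive definite $\mathcal U$-Hessian make $\mathcal{VU}$-methods fast near a solution. Theorem 3.4 shows that reaching this regime can take order $n$ steps for every deterministic method with a fixed diagonal metric, even with polynomial conditioning. Better rules for the $\mathcal U$-space or the damping parameter cannot improve that order. By Theorem 4.3, logarithmically many changes of metric reduce it to $\sqrt n$, up to a logarithmic factor.

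The lower bound does not cover randomized methods, or methods that inspect $Q$ outside Definition 2.1. We have not optimized the exponent $80$ in its condition number. The upper bound counts linear solves, and assumes that the explicit subproblems in Procedure 1 are solved exactly. Turning it into a bound on running time requires an efficient inexact treatment of those subproblems, which we leave open.

## REFERENCES

[1] G. Bareilles, F. Iutzeler, and J. Malick, *Newton acceleration on manifolds identified by proximal gradient methods*, Math. Program., 200 (2023), pp. 37–70.

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, *Distributed optimization and statistical learning via the alternating direction method of multipliers*, Found. Trends Mach. Learn., 3 (2011), pp. 1–122.

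[4] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Math. Program., 153 (2015), pp. 687–713.

[5] J. A. De Loera, J. Haddock, and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, SIAM J. Comput., 49 (2020), pp. 138–169.

[6] J.-P. Dussault, M. Frappier, and J. Ch. Gilbert, *A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem*, EURO J. Comput. Optim., 7 (2019), pp. 359–380.

[7] S. Fujishige, T. Kitahara, and L. A. Végh, *An update-and-stabilize framework for the minimum-norm-point problem*, arXiv:2211.02560.

[8] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

[9] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, in Proceedings of FOCS, 2025.

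[10] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.

[12] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program., 44 (1989), pp. 1–26.

[13] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[14] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[15] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[16] S. Liu, C. Sagastizábal, and M. Solodov, *Proximal gradient $\mathcal{VU}$-method with superlinear convergence for nonsmooth convex optimization*, manuscript.

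[17] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proceedings of ICML, 2012.

[18] R. Mifflin and C. Sagastizábal, *A $\mathcal{VU}$-algorithm for convex minimization*, Math. Program., 104 (2005), pp. 583–608.

[19] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., 20 (2010), pp. 2755–2787.

[20] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[22] Y. Ouyang, *An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball*, arXiv:2609.10314.

[23] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

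[24] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[25] Z. Xiong and R. M. Freund, *The role of level-set geometry on the performance of PDHG for conic linear optimization*, preprint, 2024.
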